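# A Trichotomy for Stable Nonconvex/Affine Feasibility Problems with a Projection Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the complexity of finding a point of a closed set that satisfies given linear equations, when the set is accessed through exact projections. The classification covers every family of problems in which the linear map is bi-Lipschitz on the set with common constants. Upper bounds hold on some neighborhood of the family and lower bounds on every neighborhood, where closeness is tested on boundedly many points at a time. Only three behaviors occur: a deterministic dimension-free linear rate, a dimension-free linear rate that requires randomization, or exponentially many projections. The first occurs exactly when one kind of finite configuration, a blind pyramid, is absent from some neighborhood. For families that are also closed under Cartesian products, a relaxed gradient projection method is optimal in the same sense. It approaches an explicit approximation ratio for the associated least squares problem at a linear rate, and no polynomial time algorithm has a better ratio unless NP = RP.

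**Keywords:** Nonconvex affine feasibility, gradient projection, linear rate of convergence, oracle complexity, scalable restricted isometry, hardness of approximation.

**AMS Subject Classification:** 90C26, 90C60, 68Q17

## 1 Introduction

Let $C$ be a closed, possibly nonconvex subset of a finite dimensional Euclidean space $\mathbb E$, and let $\mathcal A$ be a linear map from $\mathbb E$ to a second such space $\mathbb V$. Given $b\in\mathbb V$, we study the problem

$$(NCF)\quad \text{Find } x\in C \text{ with } \mathcal Ax=b,$$

together with its least squares counterpart

$$(NC)\quad f^*=\min\Big\{f(x)\equiv\tfrac12\|\mathcal Ax-b\|^2:\ x\in C\Big\}.$$

A solution of (NCF) is unique, and depends stably on $b$, if for some $0<\nu\le\mu$,

$$\nu\|x-y\|\le\|\mathcal A(x-y)\|\le\mu\|x-y\|\quad\text{for all }x,y\in C. \tag{1.1}$$

Beck and Teboulle [2] proved that gradient projection converges linearly to the solution when $\mu/\nu<\sqrt2$. Their set $C$ is a level set of an arbitrary symmetric subadditive function, and their method uses it only through projections. Related guarantees are known for unions of subspaces [5], for general sets [9], and for alternating projections [11]. For sparse vectors and low rank matrices, larger ratios can be handled by convex relaxation [6] or by thresholding at a higher sparsity level [12].

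Less is known about which assumptions are necessary. Optimality has been studied among thresholding operators [14] and among generalized projections [18]. A conditional lower bound for sparse least squares appears in [13]. Each of these works fixes a particular assumption or a particular class of methods.

Here we fix neither, and ask which assumptions on $(C,\mathcal A)$ make projections sufficient for solving (NCF). We allow any family of problems that satisfies (1.1) with common constants, however large $\mu/\nu$ is. Upper bounds are proved on some neighborhood of the family and lower bounds on every neighborhood (Definition 2.2). To our knowledge the following results are new.

- **A trichotomy (Theorem 5.1).** A deterministic algorithm with a dimension-free linear rate exists if and only if *blind pyramids* are excluded. If they are not, randomization restores such a rate when the family has bounded doubling dimension. In every other case, exponentially many projections are needed. Thus a subexponential algorithm on one neighborhood implies a dimension-free linearly convergent algorithm on a smaller one.
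- **An optimal method (Theorem 6.1).** If the family is closed under Cartesian products, an explicit number $\rho\in[1,\infty]$ is the approximation threshold of (NC). Relaxed gradient projection achieves every ratio above $\rho$. Every ratio below $\rho$ is NP-hard under randomized reductions, even when the projection is given by a polynomial time program.

As an application, Corollary 6.1 determines the sharp constant in the isometry condition of [2] at every order $ds$ with integer $d\ge2$, assuming NP ≠ RP.

Section 2 sets up the problem and Section 3 introduces blind pyramids. Section 4 gives the algorithms for general families, and Section 5 gives the lower bounds and the trichotomy. Section 6 treats gradient projection. The appendix states the external results that we use.

## 2 Problem Statement and Examples

### 2.1 Models, Algorithms and Neighborhoods

**Definition 2.1.** A *model* is a pair $(C,\mathcal A)$ as above, where $C$ has at least two points. It is *$(\nu,\mu)$-stable* if (1.1) holds. A *stable family* $\mathfrak F$ is a nonempty collection of $(\nu,\mu)$-stable models with common constants. The spaces $\mathbb E$ and $\mathbb V$ may vary within the family.

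For a stable family we divide all maps by $\mu$, so that $0<\nu\le\mu=1$.

An algorithm for (NCF) knows the family. It receives $\mathcal A$, a starting point $x_0\in C$, and $b=\mathcal A\bar x$ for an unknown $\bar x\in C$. A *query* at $z\in\mathbb E$ returns an arbitrary element of the set $P_C(z)$ of nearest points of $C$. Only queries are counted, and lower bounds refer to the worst case with $\dim\mathbb E=n$.

The algorithm has a *dimension-free linear rate* if there is a constant $M$, common to all the models considered, such that for every $j\ge1$ it finds $x\in C$ with

$$\|\mathcal Ax-b\|\le2^{-j}\|\mathcal Ax_0-b\|$$

within $Mj$ queries (in expectation, if it is randomized). Our query lower bounds apply to the easier task of *halving the error*, that is, returning any $\hat x\in\mathbb E$ with $\|\hat x-\bar x\|\le\frac12\|x_0-\bar x\|$.

A family with a single member can be solved without queries, because it reveals $C$. To study geometric assumptions, we therefore pass to the models that cannot be told apart from the family by inspecting a few points. The definition is modeled on finite representability of Banach spaces [15].

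**Definition 2.2.** The *shape* of a nonconstant tuple $(x_1,\dots,x_l)$ of points of $C$ is the array

$$\left(\frac{\|x_i-x_j\|}{\Delta},\ \frac{\|\mathcal A(x_i-x_j)\|}{\Delta}\right)_{i,j\le l},\qquad \Delta=\max_{i,j}\|x_i-x_j\|.$$

For $k\ge2$, the *neighborhood* $\mathfrak F_k$ consists of all models with the following property: the shape of every nonconstant tuple of length at most $k$ is entrywise within $\nu/k$ of the shape of a tuple in some member of $\mathfrak F$.

Clearly $\mathfrak F\subseteq\mathfrak F_{k+1}\subseteq\mathfrak F_k$, and every member of $\mathfrak F_k$ is $(\nu/2,3/2)$-stable. If a continuous inequality on shapes holds on $\mathfrak F$ with a uniform margin, then it holds on $\mathfrak F_k$ for large $k$.

We say that $(C',\mathcal A')$ *$\varepsilon$-embeds* in $(C,\mathcal A)$ if there are a map $\iota:C'\to C$ and a number $t>0$ such that, for all $x,y\in C'$, the numbers $t\|\iota x-\iota y\|$ and $t\|\mathcal A(\iota x-\iota y)\|$ are within a factor $1+\varepsilon$ of $\|x-y\|$ and $\|\mathcal A'(x-y)\|$, respectively. Such a map changes each entry of a shape by a factor of at most $(1+\varepsilon)^2$. This gives the following fact.

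**Lemma 2.1.** *For every $k$ there is $\varepsilon>0$ such that any model that $\varepsilon$-embeds in a member of $\mathfrak F_{2k}$ belongs to $\mathfrak F_k$.*

### 2.2 Examples

**Example 2.1.** [*Scalable restricted isometry*] As in [2], let $\mathcal S$ be the class of lower semicontinuous, symmetric, subadditive functions $\varphi:\mathbb E\to\mathbb R_+$ with $\varphi(0)=0$. Put $C_s=\{x:\varphi(x)\le s\}$. The condition SRIP$(t,\alpha)$ means that $\nu\|x\|\le\|\mathcal Ax\|\le\mu\|x\|$ on $C_t$ for some positive constants with $\mu/\nu<\alpha$. If $t\ge2s$, then $(C_s,\mathcal A)$ is $(\nu,\mu)$-stable.

**Example 2.2.** [*Cartesian products*] The product of two models is $(C\times C',\mathcal A\oplus\mathcal A')$. It describes two signals measured side by side. The family of all $(\nu,\mu)$-stable models is closed under products, and so is the family of all powers of one model.

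**Example 2.3.** [*Low dimensional sets*] We call $\mathfrak F$ *doubling* if there is $L$ such that no member contains $L$ distinct points whose largest mutual distance is at most five times the smallest. This is equivalent to a uniform bound on the doubling dimension.

## 3 The Obstruction: Blind Pyramids

We can now state the question precisely.

**Main question:** Which stable families have a neighborhood on which (NCF) can be solved with few projections?

The answer depends on the following finite models.

**Definition 3.1.** A *blind pyramid* is a model consisting of base points $x_1,\dots,x_L$ and an apex $\bar x$, for which there are positive weights $p_i$ summing to one such that the *foot* $c=\sum_ip_ix_i$ satisfies

$$\begin{aligned}
&(i) &&\mathcal A(\bar x-c)=0,\\
&(ii) &&\langle\bar x-c,\ x_i-c\rangle=0\quad\text{for all } i,\\
&(iii) &&R^2:=\textstyle\sum_ip_i\|x_i-c\|^2\ <\ H^2:=\|\bar x-c\|^2.
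\end{aligned}$$

Thus the measurements do not see the altitude, and the height $H$ exceeds the radius $R$ of the base. The next lemma explains why the apex is hard to find, and where the constant $\sqrt2$ of [2] comes from.

**Lemma 3.1.** *Consider a blind pyramid with its foot at the origin.*

*(a) If $\langle z,\bar x\rangle=0$, some base point is strictly closer to $z$ than $\bar x$ is.*

*(b) If the pyramid is $(\nu,\mu)$-stable, then $\mu/\nu>\sqrt2$.*

*Proof.* (a) We have $\sum_ip_i\|z-x_i\|^2=\|z\|^2+R^2<\|z\|^2+H^2=\|z-\bar x\|^2$.

(b) Since $\mathcal A\bar x$ is the weighted mean of the points $\mathcal Ax_i$,

$$\nu^2(R^2+H^2)\le\sum_ip_i\|\mathcal A(x_i-\bar x)\|^2=\tfrac12\sum_{i,j}p_ip_j\|\mathcal A(x_i-x_j)\|^2\le\mu^2R^2.$$

Now use $H>R$. □

## 4 Linearly Convergent Methods for General Models

We show that blind pyramids are the only obstruction to a deterministic dimension-free rate. It suffices to halve the residual with a bounded number of queries, since this step can be repeated.

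Throughout this section we rescale the map and the unit of length so that $\mu=1$ and $\|\mathcal Ax_0-b\|=\nu$. Then $\|x_0-\bar x\|\le1$. We call $y\in C$ *successful* if $\|\mathcal Ay-b\|\le\nu/2$. Every point of $C$ within distance $\nu/2$ of $\bar x$ is successful.

### 4.1 The Search Method

Let $\gamma\le1/6$ be the reciprocal of an integer, and put $N=\gamma^{-2}$.

> **Probe at a center $w\in\mathbb E$.** Set $u_0=0\in\mathbb E$ and $v_0=0\in\mathbb V$. For $i=1,\dots,N$ compute
> $$y_i\in P_C(w-u_{i-1}-\mathcal A^*v_{i-1}),\quad u_i=u_{i-1}+\gamma(y_i-w),\quad v_i=v_{i-1}+\gamma(\mathcal Ay_i-b).$$
>
> **Search.** Build a tree of centers with root $x_0$. The children of $w$ are the $2N$ points $w\pm\frac{\gamma^4}{4}(y_i-w)$ obtained from the probe at $w$. Probe every center of depth less than $4\gamma^{-6}$, and return the oracle answer with the smallest residual.

The probe is a dual ascent in the spirit of Blackwell's approachability [4]. The tree carries out an energy decrement argument, as in weak regularity lemmas [8].

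### 4.2 Rate of Convergence Analysis

Fix a center $w$ such that $h=\bar x-w$ has norm at most one. Call an answer $y_i$ *flat* if $|\langle y_i-w,h\rangle|\le\gamma^2$, and put $\Phi_i=\|u_i\|^2+\|v_i\|^2$.

**Proposition 4.1.** *If $j\le N$ and $y_1,\dots,y_{j-1}$ are flat, then*

$$\frac{\Phi_j}{\gamma}+(1-3\gamma)\sum_{i=1}^j\|y_i-w\|^2\le j\,(\|h\|^2+4\gamma). \tag{4.1}$$

*Proof.* Let $i\le j$. The point $y_i$ is at least as close to the $i$th query as $\bar x$ is. Expanding both squared distances gives

$$\|y_i-w\|^2+2\langle u_{i-1},y_i-w\rangle+2\langle v_{i-1},\mathcal Ay_i-b\rangle\le\|h\|^2+2\langle u_{i-1},h\rangle.$$

By flatness, $|\langle u_{i-1},h\rangle|\le N\gamma^3=\gamma$. Moreover, $\|\mathcal Ay_i-b\|^2\le\|y_i-\bar x\|^2\le2\|y_i-w\|^2+2$. Hence

$$\frac{\Phi_i-\Phi_{i-1}}{\gamma}\le\|h\|^2+2\gamma-\|y_i-w\|^2+\gamma\big(3\|y_i-w\|^2+2\big).$$

Summing over $i$ proves (4.1). □

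**Theorem 4.1.** *For all $\varepsilon>0$ and $0<\nu\le\mu$ there is $\gamma$ with the following property. On every $(\nu,\mu)$-stable model in which no blind pyramid $\varepsilon$-embeds, the search returns a successful point. The number of queries depends only on $\varepsilon$ and $\mu/\nu$.*

*Proof.* We use the normalization above. Constants in $O(\cdot)$ depend only on $\nu$.

*Step 1: some probe has only flat answers.* Suppose that $\|h\|\le1$ at the center $w$, and that $y_j$ is the first answer that is not flat. By (4.1), $\|y_j-w\|^2\le4\gamma^{-2}$. One of the two children $w'=w\pm\frac{\gamma^4}4(y_j-w)$ therefore satisfies

$$\|\bar x-w'\|^2<\|h\|^2-\frac{\gamma^6}{2}+\frac{\gamma^6}{4}=\|h\|^2-\frac{\gamma^6}4.$$

Starting from the root, this cannot happen $4\gamma^{-6}$ times in succession. So some probed center $w$ has $\|h\|\le1$ and only flat answers.

Let $m$ be the average of these answers. Then $u_N=(m-w)/\gamma$ and $v_N=(\mathcal Am-b)/\gamma$, and (4.1) with $j=N$ yields

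$$\|m-w\|^2+\|\mathcal Am-b\|^2\le2\gamma,\qquad \frac1N\sum_i\|y_i-w\|^2\le\|h\|^2+14\gamma. \tag{4.2}$$

*Step 2: a flat unsuccessful probe gives a pyramid.* Assume that no $y_i$ is successful, so that

$$\|y_i-\bar x\|\ge\|\mathcal Ay_i-b\|>\nu/2\quad\text{for all } i. \tag{4.3}$$

By flatness and (4.2), the average of $\|y_i-\bar x\|^2$ is at most $2\|h\|^2+O(\gamma)$. Thus $\|h\|\ge\nu/4$ for small $\gamma$. Put $e=h/\|h\|$.

Let $Y$ be a maximal set of answers with mutual distances at least $\gamma$. Assign each $y_i$ to a nearest point of $Y$, and let $p_y>0$ be the fraction assigned to $y$. This moves each answer, and its image under $\mathcal A$, by less than $\gamma$. In $\mathbb E\times\mathbb R^Y$, with standard basis vectors $\mathbf e_y$, define

$$y'=\big(y-\langle y-w,e\rangle e,\ \gamma^2\mathbf e_y\big),\qquad c=\sum_{y\in Y}p_yy',\qquad a=c+(\|h\|+\sqrt\gamma)\,(e,0).$$

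Flatness gives $\|y'-(y,0)\|=O(\gamma^2)$. With (4.2), it follows that

$$\|c-(w,0)\|,\quad\|a-(\bar x,0)\|,\quad\Big\|\sum_yp_y\mathcal Ay-b\Big\|\quad\text{are all } O(\sqrt\gamma). \tag{4.4}$$

We check Definition 3.1 for the base points $y'$ and the apex $a$. The base lies in a hyperplane orthogonal to $(e,0)$, which gives (ii). By (4.2) and $\|h\|\ge\nu/4$,

$$\Big(\sum_yp_y\|y'-c\|^2\Big)^{1/2}\le\Big(\sum_yp_y\|y'-(w,0)\|^2\Big)^{1/2}\le\|h\|+O(\gamma),$$

which gives (iii) for small $\gamma$. The points $y'$ and $a$ are affinely independent. So there is an affine map sending each $y'$ to $\mathcal Ay$ and $a$ to $\sum_yp_y\mathcal Ay$. Its linear part satisfies (i).

*Step 3: the pyramid embeds.* Map $y'$ to $y$ and $a$ to $\bar x$. Distances within $Y$ are at least $\gamma$ and differ by $O(\gamma^2)$ from those in the base, while the image distances agree exactly. For pairs containing the apex, both kinds of distance have relative error $O(\sqrt\gamma)$, by (4.3) and (4.4). For small $\gamma$ this is an $\varepsilon$-embedding, contrary to the hypothesis. □

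### 4.3 A Randomized Method for Doubling Families

**Proposition 4.2.** *If the stable family $\mathfrak F$ is doubling, a randomized algorithm has a dimension-free linear rate on some $\mathfrak F_k$.*

*Proof.* Let $L$ be as in Example 2.3, and take $k\ge\max\{L,20\}$. Since $\frac14-\frac1{20}=\frac15$, no member of $\mathfrak F_k$ contains $L$ points whose mutual distances are within a factor four of each other. Fix such a member and normalize it as at the start of this section.

By taking maximal separated subsets, the part of $C$ in any ball of radius $r$ can be covered by $L$ balls of radius $r/2$. Hence it can be covered by $L^j$ balls of radius $2^{-j}r$. For a standard Gaussian vector $g$, Dudley's inequality (A1) gives

$$\mathsf E\,\sup\{\langle g,x-\bar x\rangle:\ x\in C,\ \|x-\bar x\|\le r\}\le c_0r\sqrt{\log L},$$

where $c_0$ is an absolute constant.

Every $x\in P_C(\bar x+tg)$ satisfies $\|x-\bar x\|^2\le2t\langle g,x-\bar x\rangle$. By Markov's inequality, some such $x$ has $r/2<\|x-\bar x\|\le r$ with probability at most $8c_0t\sqrt{\log L}/r$. Take $t=\nu/(32c_0\sqrt{\log L})$ and sum over $r=2^j\nu$, $j\ge0$. With probability at least $1/2$, the point $\bar x+tg$ then lies in the set $\Omega$ of queries all of whose answers are successful.

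The likelihood ratio between the laws of $\bar x+tg$ and $x_0+tg$ has second moment $\exp(\|x_0-\bar x\|^2/t^2)$. By the Cauchy–Schwarz inequality,

$$\tfrac14\le\Pr(\bar x+tg\in\Omega)^2\le e^{1/t^2}\Pr(x_0+tg\in\Omega).$$

Independent queries at $x_0+tg$ thus find a successful point after at most $4e^{1/t^2}$ queries on average. □

## 5 Lower Bounds and the Trichotomy

For a given blind pyramid, place the foot at the origin. Let $\mathbb E_0$ be the span of the base, and let $\mathcal A_0$ be the restriction of the map to $\mathbb E_0$. We hide the direction of the altitude in a large kernel. The first bound is a resisting oracle argument [16].

**Proposition 5.1.** *If $\mathfrak F_k$ contains a blind pyramid, every deterministic algorithm needs $n-O(1)$ queries to halve the error on $\mathfrak F_k$.*

*Proof.* On $\mathbb E_0\times\mathbb R^N$, let $\mathcal A(x,z)=\mathcal A_0x$ and $b=0$. For each unit vector $e\in\mathbb R^N$, the base together with $\bar x=(0,He)$ is a copy of the pyramid, and so lies in $\mathfrak F_k$.

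Start from a base point of norm at most $R$, and answer every query with a nearest base point. If there are at most $N-2$ queries, choose $e$ so that $(0,e)$ is orthogonal to all of them and to the output. By Lemma 3.1(a), the answers were correct. The final error is at least $H$, while the initial error is less than $2H$. □

Random queries defeat this example. To screen them out, we replace each base point by a small cluster of exponentially many points.

**Proposition 5.2.** *Suppose that $\mathfrak F$ is not doubling and that $\mathfrak F_{2k}$ contains a blind pyramid. Then there is $c>0$ such that, for all large $n$, halving the error on $\mathfrak F_k$ with probability $1/2$ requires $e^{cn}$ queries.*

*Proof.* Fix a small $\eta=1/\ell$, with $\ell$ an integer. Members of $\mathfrak F$ contain arbitrarily large sets whose distances, after rescaling, lie in $[1,5]$. The image distances then lie in $[\nu,5]$. Color each pair by rounding both distances to powers of $1+\eta$. Ramsey's theorem gives $k$ points in one member, and numbers $\Delta>0$ and $\beta\in[\nu,1]$, such that all distances are within a factor $1+\eta$ of $\Delta$, and all image distances are within that factor of $\beta\Delta$.

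*The instances.* For $\sigma=\pm1$, let $u_{\sigma,0},\dots,u_{\sigma,\ell}$ be unit vectors forming a regular simplex centered at the origin. Place the two simplices in orthogonal subspaces of $\mathbb R^{2\ell}$. Let $G$ be a maximal set of unit vectors of $\mathbb R^N$ with $|\langle g,g'\rangle|\le\eta$ for $g\ne g'$. By maximality, every $z\in\mathbb R^N$ satisfies $|\langle z,g\rangle|\ge\eta\|z\|$ for some $g\in G$.

On $\mathbb E_0\times(\mathbb R^{2\ell}\otimes\mathbb R^N)\times\mathbb R^N$, let $\mathcal A(x,y,z)=(\mathcal A_0x,\beta y)$ and $b=0$. For a small $\tau>0$ and a unit vector $e\in\mathbb R^N$, put

$$D=\big\{(x_j,\ \tau\,u_{\sigma,i}\otimes g,\ \tau\eta\sigma g)\big\}_{j,\sigma,i,g},\qquad\bar x=(0,0,He),\qquad C=D\cup\{\bar x\}.$$

Within a cluster, that is, for fixed $j$, all distances are $\sqrt2\,\tau(1+O(\eta))$ and all image distances are $\sqrt2\,\beta\tau(1+O(\eta))$. For small $\eta$, the Ramsey points therefore match the shape of every nonconstant tuple of at most $k$ points in a cluster to within $\nu/k$.

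As $\tau\to0$, the shape of any other nonconstant tuple tends to the shape of a tuple of the pyramid, uniformly in $N$ and $e$. So we can fix $\eta$ and $\tau$, independently of $N$ and $e$, such that

$$(C,\mathcal A)\in\mathfrak F_k\qquad\text{and}\qquad R_1^2:=R^2+2\tau^2<H^2.$$

*One query.* Let $z$ be a query with last component $z_3$. Choose $\sigma$ and $g$ with $\sigma\langle z_3,g\rangle\ge\eta\|z_3\|$. Averaging over $j$ with weights $p_j$, and uniformly over $i$, we get

$$\min_{x\in D}\big(\|x\|^2-2\langle z,x\rangle\big)\le R_1^2-2\tau\eta^2\|z_3\|.$$

The corresponding value at $\bar x$ is $H^2-2H\langle z_3,e\rangle$. Thus $\bar x\in P_C(z)$ only if

$$\langle z_3,e\rangle>(\tau\eta^2/H)\,\|z_3\|. \tag{5.1}$$

*Many queries.* Start from a point of $D$ of norm at most $R_1$. An output that halves the error is within distance $\theta H$ of $\bar x$, where $\theta=(H+R_1)/(2H)<1$. Its last component $\hat x_3$ is then nonzero and satisfies

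$$\langle\hat x_3,e\rangle\ge\sqrt{1-\theta^2}\,\|\hat x_3\|. \tag{5.2}$$

Fix a selection of $P_D$, and let the oracle for $C$ use it whenever $\bar x\notin P_C(z)$. Fix the random choices of an algorithm making $q$ queries, and run it against this selection of $P_D$. Its queries and output do not depend on $e$. The true run is identical unless one of these queries satisfies (5.1).

For uniformly random $e$, the cap estimate (A2) applied to (5.1) and (5.2) bounds the success probability by $(q+1)e^{-c'N}$, where $c'>0$ does not depend on $N$. The dimension is $\dim\mathbb E_0+(2\ell+1)N$. Intermediate dimensions are obtained by adding unused coordinates. □

We can now state the first main result.

**Theorem 5.1.** *Every stable family $\mathfrak F$ is of exactly one of the following types.*

*(I) Some $\mathfrak F_k$ contains no blind pyramid. Then a deterministic algorithm has a dimension-free linear rate on some neighborhood of $\mathfrak F$.*

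*(II) Every $\mathfrak F_k$ contains a blind pyramid, and $\mathfrak F$ is doubling. Then a randomized algorithm has a dimension-free linear rate on some neighborhood. On every neighborhood, deterministic algorithms need $n-O(1)$ queries to halve the error.*

*(III) Every $\mathfrak F_k$ contains a blind pyramid, and $\mathfrak F$ is not doubling. Then, on every neighborhood, randomized algorithms need $e^{\Omega(n)}$ queries to halve the error with probability $1/2$.*

*The implied constants depend on the family and on the neighborhood.*

*Proof.* The three hypotheses are exclusive and exhaustive. In case (I), Lemma 2.1 gives $\varepsilon>0$ such that no blind pyramid $\varepsilon$-embeds in a member of $\mathfrak F_{2k}$, so Theorem 4.1 applies on $\mathfrak F_{2k}$. Case (II) follows from Propositions 4.2 and 5.1. Case (III) follows from Proposition 5.2. □

All three types occur. The single model $C=\{(\pm1,0),(0,2)\}$, with $\mathcal A$ the first coordinate, is of type (II). Remark 6.1 gives examples of the other two.

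## 6 An Optimal Gradient Projection Method

The constant in Theorem 4.1 is far too large for practical use. For families closed under products, the search can be replaced by the classical relaxed gradient projection method [3]:

$$(RGP)\quad x_{j+1}\in P_C\Big(w_j-\frac1T\nabla f(w_j)\Big),\qquad w_{j+1}=w_j+\lambda(x_{j+1}-w_j),\qquad w_0=x_0\in C.$$

The choice $\lambda=1$ gives the method of [2]. In this section $b\in\mathbb V$ is arbitrary.

### 6.1 The Ratio of a Family and the Rate of (RGP)

For $y\in C$ and a finitely supported random point $x$ of $C$, define the *moment vector* $(B,B_A,V,V_A)$ by

$$B=\|\mathsf Ex-y\|^2,\quad B_A=\|\mathcal A(\mathsf Ex-y)\|^2,\quad V=\mathsf E\|x-\mathsf Ex\|^2,\quad V_A=\mathsf E\|\mathcal A(x-\mathsf Ex)\|^2.$$

If $x'$ is an independent copy of $x$, then

$$B+V=\mathsf E\|x-y\|^2,\qquad2V=\mathsf E\|x-x'\|^2, \tag{6.1}$$

and the same identities hold for the images. Stability therefore gives

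$$\nu^2V\le V_A\le\mu^2V,\qquad\nu^2(B+V)\le B_A+V_A\le\mu^2(B+V). \tag{6.2}$$

Let $\mathcal M$ be the closed convex cone generated by the moment vectors of members of $\mathfrak F$. Define

$$\rho=\rho(\mathfrak F)=\max\Big\{\frac{V_A}{B_A}:\ (B,B_A,V,V_A)\in\mathcal M,\ \ B\ge V,\ \ B+V=1\Big\}. \tag{6.3}$$

By (6.2), the feasible set is compact and $B_A+V_A>0$ on it. So the maximum is attained in $[0,\infty]$. Taking $x$ uniform on $y$ and one other point shows that $\rho\ge1$.

**Lemma 6.1.** *If $\rho<\rho'<\infty$, there are $T>0$ and $k$ such that every moment vector of every member of $\mathfrak F_k$ satisfies*

$$\Lambda:=B_A+T(V-B)-V_A/\rho'\ \ge\ 0. \tag{6.4}$$

*Proof.* Map the slice $B+V=1$ of $\mathcal M$ to the plane by $(V-B,\ B_A-V_A/\rho')$. The image is compact and convex, and by (6.3) it misses $(-\infty,0]^2$. Hence some linear functional with nonnegative coefficients is positive on it. By compactness, both coefficients may be taken positive. This gives $T,c>0$ with $\Lambda\ge c(B+V)$ on $\mathcal M$.

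Now let $k=\ell^2$ with $\ell\ge2$, and take $x$ and $y$ in a member of $\mathfrak F_k$. Draw $\ell$ independent copies of $x$, and mark the moments of their empirical distribution by hats. The tuple formed by these samples and $y$ has squared diameter at most $4\ell(\hat B+\hat V)$. If it is nonconstant, its shape is within $1/k$ of a shape from $\mathfrak F$. So (6.1) gives

$$\hat\Lambda\ge\big(c-O(1/\ell)\big)(\hat B+\hat V),$$

which also holds trivially for a constant tuple. Here the implied constant depends only on $T$.

We have $\mathsf E(\hat B+\hat V)=B+V$ and $\mathsf E\hat V=(1-1/\ell)V$, and likewise for the images. Thus $\mathsf E\hat\Lambda=\Lambda+O(V/\ell)$, and (6.4) follows for large $\ell$. □

The multiplier $T$ is the right inverse stepsize. The proof below regards $w_j$ as the mean of a distribution on $C$ and penalizes its variance. This potential is related to the quadratic envelope of [7].

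**Proposition 6.1.** *Suppose that all moment vectors of a $(\nu,\mu)$-stable model satisfy (6.4), with $T>0$ and $\rho'\ge1$. Let $\rho''>\rho'$, and set*

$$\delta=\frac1{\rho'}-\frac1{\rho''},\quad\lambda=\frac{\min\{\delta\nu^2,2T\}}{4\mu^2},\quad q=1-\frac{\lambda\delta}2\min\Big\{1,\frac{\nu^2}T\Big\},\quad M=\max\Big\{1,\frac{2\mu^2}T\Big\}.$$

*Then (RGP) satisfies*

$$\min_{i\le j}f(x_i)\le\max\{\rho''f^*,\ Mq^jf(x_0)\}\quad\text{for all } j\ge0. \tag{6.5}$$

*If $f^*=0$, then $x_j$ converges linearly to the solution of (NCF).*

*Proof.* Let $\pi_0$ be the point mass at $x_0$. Obtain $\pi_{j+1}$ from $(1-\lambda)\pi_j$ by adding mass $\lambda$ at $x_{j+1}$. The mean of $\pi_j$ is $w_j$. Let $V_j$ be its variance and $V_{A,j}$ the variance of its image. Define

$$E_j=\mathsf E_{\pi_j}f=f(w_j)+\tfrac12V_{A,j},\qquad F_j=f(w_j)+\tfrac12(T-\lambda\mu^2)V_j.$$

Since $\lambda\mu^2\le T/2$, the bounds (6.2) give

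$$\min\{1,\nu^2/T\}\,F_j\le E_j\le MF_j. \tag{6.6}$$

Put $u=x_{j+1}-w_j$. Then $V_{j+1}=(1-\lambda)(V_j+\lambda\|u\|^2)$. By Jensen's inequality and (1.1),

$$\|\mathcal Au\|^2\le\mathsf E_{\pi_j}\|\mathcal A(x_{j+1}-x)\|^2\le\mu^2(\|u\|^2+V_j).$$

Expanding $f(w_j+\lambda u)$, we obtain

$$\frac{F_{j+1}-F_j}\lambda\le\langle\nabla f(w_j),u\rangle+\frac T2\|u\|^2-\frac T2V_j+\lambda\mu^2V_j. \tag{6.7}$$

Let $y$ minimize $f$ on $C$. It exists because $f$ is coercive on $C$ by (1.1). Let $B$ and $B_A$ refer to $\pi_j$ and $y$. The definition of $x_{j+1}$ gives

$$\langle\nabla f(w_j),u\rangle+\frac T2\|u\|^2\le\langle\nabla f(w_j),y-w_j\rangle+\frac T2B=f^*-f(w_j)-\frac12B_A+\frac T2B.$$

Insert this in (6.7). Using (6.4) and $\lambda\mu^2V_j\le\frac\delta4V_{A,j}\le\frac\delta2E_j$, we get

$$\frac{F_{j+1}-F_j}\lambda\le f^*-f(w_j)-\frac{V_{A,j}}{2\rho'}+\frac\delta2E_j\le f^*-\frac{E_j}{\rho'}+\frac\delta2E_j.$$

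As long as $E_j\ge\rho''f^*$, the right side is at most $-\delta E_j/2$, and (6.6) gives $F_{j+1}\le qF_j$. Since $F_0=f(x_0)$ and $\min_{i\le j}f(x_i)\le E_j$, this proves (6.5).

If $f^*=0$, the decrease holds at every step, and $\frac{\nu^2}2\|x_j-\bar x\|^2\le f(x_j)\le E_j/\lambda\le Mq^jf(x_0)/\lambda$. □

### 6.2 Optimality among Polynomial Time Algorithms

Products turn any moment vector into a regular configuration. We write $d_H$ for Hamming distance.

**Lemma 6.2.** *Let $\mathfrak F$ be closed under products, and let $(B,B_A,V,V_A)\in\mathcal M$ with $V>0$. Given a finite set $\Sigma$, an integer $r\ge1$ and $\varepsilon>0$, some member of $\mathfrak F$ contains points $y$ and $y_\omega$, $\omega\in\Sigma^r$, such that, after a common rescaling and up to factors $1+\varepsilon$,*

$$\begin{aligned}
\|y_\omega-y_{\omega'}\|^2&=2V\,d_H(\omega,\omega'), &\|\mathcal A(y_\omega-y_{\omega'})\|^2&=2V_A\,d_H(\omega,\omega'),\\
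\|y_\omega-y\|^2&=r(B+V), &\|\mathcal A(y_\omega-y)\|^2&=r(B_A+V_A).
\end{aligned} \tag{6.8}$$

*Proof.* Moment vectors add when we take products with independent components. Approximating conic coefficients by rationals, we see that every element of $\mathcal M$ is a limit of positive multiples of moment vectors of members of $\mathfrak F$.

Take a close approximation, given by a random point $x$ and a fixed point. In a high power of that model, let $y$ repeat the fixed point, and draw $|\Sigma|$ points all of whose components are independent copies of $x$. The four numbers $V$, $V_A$, $B+V$ and $B_A+V_A$ are positive. So (6.1) and the law of large numbers give (6.8) for $r=1$ with positive probability. Taking the $r$th power gives the general case. □

In the next theorem, an *explicit instance* consists of rational data $\mathcal A,b,x_0$ and a program that computes an element of $P_C(z)$ for rational $z$. The running time of the program is bounded by a fixed polynomial in the sizes of the instance and of $z$. The form of the result, in which the worst case for one algorithm becomes a hardness bound for all algorithms, is inspired by Raghavendra's theorem on constraint satisfaction [17].

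**Theorem 6.1.** *Let $\mathfrak F$ be a stable family closed under Cartesian products, and let $\rho$ be given by (6.3).*

*(a) For every finite $\rho''>\rho$, there are $k,T,\lambda,M$ and $q<1$ such that (RGP) satisfies (6.5) on every member of $\mathfrak F_k$, for all $b$ and $x_0$.*

*(b) Let $1\le\rho'<\rho$ and $k\ge2$. Unless NP = RP, no randomized polynomial time algorithm finds, with probability $1/2$, a point $x\in C$ with*
$$f(x)\le\max\{\rho'f^*,\ f(x_0)/2\}$$
*on all explicit instances from $\mathfrak F_k$. If $\rho=\infty$, this holds even under the promise $f^*=0$.*

*(c) The family is of type (I) if $\rho<\infty$, and of type (III) if $\rho=\infty$.*

*Proof.* (a) Apply Lemma 6.1 and Proposition 6.1 with any $\rho'$ between $\rho$ and $\rho''$.

(b) Take a maximizer in (6.3). It has $V_A>0$, and hence $V>0$. Rescale it so that $V=1\le B$. Constants in $O(\cdot)$ depend only on this vector. Fix a small $\eta=1/\ell$, with $\ell$ an integer, and rational numbers $H\ge1$, $\theta_1$, $\theta_2$ with

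$$H^2=B+O(\eta),\qquad\theta_1^2=V_A+O(\eta),\qquad\theta_2^2=B_A/B+O(\eta).$$

Take $\theta_2=0$ if $B_A=0$. Fix an integer $K\ge2H/\eta$.

*The instance.* Consider a Boolean formula with exactly one satisfying assignment $\xi$. Let $\mathbf c$ be the code in (A3), of length $N=K^2r$. Let $\Sigma=[N]\times\{\pm1\}\times[\ell]$. Call a word $\omega=((j_i,\sigma_i,l_i))_{i\le r}\in\Sigma^r$ *admissible* if the indices $j_i$ are distinct. In $(\mathbb R^{2rN}\otimes\mathbb R^\ell)\times\mathbb R^N$, define

$$x_\omega=\sum_{i=1}^r\Big(\mathbf e_{i,j_i,\sigma_i}\otimes\big(\mathbf e_{l_i}-\tfrac1\ell\mathbf 1\big),\ \ \eta\sigma_i\mathbf e_{j_i}\Big),\qquad\bar x=\Big(0,\ \frac HK\,\mathbf c(\xi)\Big). \tag{6.9}$$

Let $C$ consist of $\bar x$ and the points $x_\omega$ with $\omega$ admissible. Put $\mathcal A(z_1,z_2)=(\theta_1z_1,\theta_2z_2)$ and $b=0$, and let $x_0$ be one of the points $x_\omega$.

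*Membership in $\mathfrak F_k$.* The two components of $x_\omega$ have squared norms $r(1-\eta)$ and $r\eta^2$, while $\|\bar x\|^2=rH^2$. Each position where $\omega$ and $\omega'$ differ contributes $2$ or $2-2\eta$ to the squared distance between the first components. The squared distance between the second components is at most $4\eta^2d_H(\omega,\omega')$. Also $|\langle x_\omega,\bar x\rangle|\le\eta Hr$.

So the points (6.9) satisfy (6.8) up to factors $1+O(\eta)$. By Lemmas 6.2 and 2.1, the model lies in $\mathfrak F_k$ once $\eta$ is small. The choice of $\eta$ does not depend on the formula.

*Computing the projection without knowing $\xi$.* All points $x_\omega$ have the same norm, so the one nearest to $z=(z_1,z_2)$ maximizes $\langle z,x_\omega\rangle$. After optimizing $\sigma$ and $l$ for each pair $(i,j)$, this is a maximum weight assignment of $[r]$ into $[N]$. It is solvable in polynomial time.

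Let $t$ be the average of the $r$ largest magnitudes in $z_2$. Choosing these coordinates with their signs, and averaging over the $l_i$, gives $\max_\omega\langle z,x_\omega\rangle\ge\eta rt$. Since $\|\bar x\|>\|x_\omega\|$, the point $\bar x$ can be nearest only if $\langle z,\bar x\rangle>\eta rt$. In that case $t>0$ and $\langle z_2,\mathbf c(\xi)\rangle>2rt$.

Obtain $\zeta$ from $z_2/t$ by setting those $r$ coordinates to zero. Then $\zeta\in[-1,1]^N$ and

$$\langle\zeta,\mathbf c(\xi)\rangle>r=N/K^2.$$

Thus, whenever $\bar x$ is a nearest point, list decoding $\zeta$ and testing the candidates against the formula finds $\xi$. The program compares the resulting point, if there is one, with the nearest $x_\omega$. It computes an exact projection in polynomial time.

*Conclusion.* All points $x_\omega$ have the same value $2f(x_\omega)=r(V_A+O(\eta))$. On the other hand, $2f(\bar x)=r(B_A+O(\eta))$, and $f(\bar x)=0$ if $\rho=\infty$. Since $V_A>\rho'B_A$, the only acceptable output for small $\eta$ is $\bar x$. Decoding it gives $\xi$, and (A4) implies NP = RP.

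(c) The moment vector of a blind pyramid has $B_A=0$ and $V<B$, so it violates (6.4). If $\rho<\infty$, Lemma 6.1 therefore shows that the family is of type (I).

If $\rho=\infty$, then $\mathcal M$ contains a vector with $B_A=0$ and $B\ge V>0$. Lemma 6.2 with $r=1$ shows that $\mathfrak F$ is not doubling. Consider the pyramid of height $\sqrt B$ over the center of a regular simplex with $L$ vertices and edge length $\sqrt{2V}$. Let its map multiply base directions by $\sqrt{V_A/V}$ and annihilate the altitude. It is blind, since $R^2=V(1-1/L)<B$. Its distances match (6.8) with $r=1$ up to factors $1+O(1/L)$. For large $L$ it therefore belongs to any given $\mathfrak F_k$. □

### 6.3 The Sharp Constant in SRIP

We return to the class $\mathcal S$ of Example 2.1.

**Corollary 6.1.** *Let $d\ge2$ be an integer, and put $m=\lfloor d/2\rfloor$.*

*(a) If $\varphi\in\mathcal S$ and SRIP$(ds,\sqrt{m+1})$ holds with constants $\nu,\mu$, then (RGP) on $C_s$, with $T=\nu^2$ and a suitable $\lambda$, converges linearly to the solution of every solvable (NCF). The rate depends only on $m$ and $\mu/\nu$.*

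*(b) If $\alpha>\sqrt{m+1}$ and NP ≠ RP, no randomized polynomial time algorithm solves all solvable explicit instances of (NCF) on sets $C_s$ with $\varphi\in\mathcal S$ and SRIP$(ds,\alpha)$.*

*Proof.* (a) Let $\kappa=\mu^2/\nu^2<m+1$. Take $y\in C_s$ and independent copies $x^{(1)},\dots,x^{(m)}$ of a finitely supported random point of $C_s$. By symmetry and subadditivity, $\sum_i(x^{(i)}-y)\in C_{ds}$. Taking expectations in the squared lower SRIP bound gives $\nu^2(mB+V)\le mB_A+V_A$. Together with $V_A\le\mu^2V$, this yields

$$B_A+\nu^2(V-B)\ge\frac{(m+1)\nu^2V-V_A}m\ge\frac{m+1-\kappa}{m\kappa}\,V_A. \tag{6.10}$$

Apply Proposition 6.1 with $\rho'=m\kappa/(m+1-\kappa)$ and $\rho''=2\rho'$.

(b) Use the points (6.9) with $H=1$, and append to each a last coordinate equal to $dr$. Call the resulting set $\tilde C$. Let $\mathcal A(z_1,z_2,z_3)=(z_1,z_3)$ and $b=(0,dr)$. Define $\varphi(z)$ as the least number of elements of $\pm\tilde C$ that sum to $z$, or as $d+1$ if no such sum has at most $d$ terms.

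This function is symmetric and subadditive. Its level sets are finite or equal to the whole space, so $\varphi\in\mathcal S$. Take $s=1$. Projection onto $C_1=\{0\}\cup\tilde C\cup(-\tilde C)$ takes polynomial time, and the only solution of (NCF) reveals $\xi$.

It remains to check SRIP. We may take $\mu=1$, and we must bound $\|z_2\|/\|\mathcal Az\|$ on $C_d$. A point $z\in C_d$ is an integer combination of the lifts of $\bar x$ and the $x_\omega$, with coefficients $a$ and $a_\omega$ satisfying $|a|+\sum_\omega|a_\omega|\le d$.

If $a+\sum_\omega a_\omega\ne0$, then $\|\mathcal Az\|\ge|z_3|\ge dr\ge\|z_2\|$.

Otherwise $|a|\le m$. Consider the integer array $g=\sum_\omega a_\omega\sum_i\mathbf e_{i,j_i,\sigma_i,l_i}$. Its entries sum to $-ra$, so $\|g\|^2\ge r|a|$. Hence $\|a\bar x\|^2=a^2r\le m\|g\|^2$. By admissibility, at most $d$ nonzero entries of $g$ share any given index $j$. The Cauchy–Schwarz inequality then gives

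$$\|z_1\|^2\ge(1-d\eta)\|g\|^2,\qquad\|z_2\|\le(\sqrt m+\eta\sqrt d)\,\|g\|.$$

In both cases $\|z\|^2\le(m+1+O(\eta))\|\mathcal Az\|^2$, with a constant depending only on $d$. So SRIP$(d,\alpha)$ holds for small $\eta$, and (A4) completes the proof. □

**Remark 6.1.** Let $\mathfrak F$ be the family of all $(\nu,\mu)$-stable models, and put $\kappa=\mu^2/\nu^2$. Then $\rho=\kappa/(2-\kappa)$ if $\kappa<2$, and $\rho=\infty$ otherwise. The upper bound is (6.10) with $m=1$, which uses only (6.2). The lower bound comes from $y=(0,1)$, $x$ uniform on $(\pm1,0)$, and $\mathcal A=\operatorname{diag}\big(\mu,\sqrt{\max\{2\nu^2-\mu^2,0\}}\big)$.

**Remark 6.2.** The right angle in Definition 3.1 separates Theorem 4.1 from Proposition 6.1. Take $C=\{(0,0),(1,2),(-1,4)\}$, with $\mathcal A$ the first coordinate. With $y=(0,0)$ and $x$ uniform on the other two points, we have $B=9$, $V=2$ and $B_A=0$. So (6.4) fails for every $T$, and the powers of this model form a family of type (III). Yet the triangle is obtuse, whereas a blind pyramid with three points is acute. Theorem 4.1 therefore applies to the model itself.

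**Remark 6.3.** The lower bounds of Theorems 5.1 and 6.1 concern neighborhoods, which contain all subsets of the given models and their small perturbations. They limit what can be deduced from a geometric assumption, and do not show that one particular known set is hard. For example, basis pursuit uses the full structure of the set of all $s$-sparse vectors and succeeds for $\mu/\nu<1+\sqrt2$ [6].

## Appendix

Besides Ramsey's theorem and polynomial time weighted bipartite matching, we used the following published results.

**(A1) Dudley's inequality** [20]. Let $X$ be a bounded subset of a Euclidean space, and let $\mathcal N(t)$ be the least number of balls of radius $t$ that cover it. For a standard Gaussian vector $g$,
$$\mathsf E\sup_{x\in X}\langle g,x\rangle\le c\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt,$$
where $c$ is an absolute constant.

**(A2) Spherical caps** [1]. If $e$ is uniform on the unit sphere of $\mathbb R^N$, $z\ne0$ and $0\le t<1$, then $\Pr(\langle z,e\rangle\ge t\|z\|)\le e^{-Nt^2/2}$.

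**(A3) List decoding** [10]. For every fixed integer $K\ge2$, there is a polynomial time injective encoding $\mathbf c$ of the binary strings of each length into $\{\pm1\}^N$, with $N$ polynomial in that length, that has the following property. Given $\zeta\in\{\pm1\}^N$, one can list in polynomial time all $\xi$ with $\langle\zeta,\mathbf c(\xi)\rangle>N/K^2$.

This extends to rational $\zeta\in[-1,1]^N$. Indeed, $\zeta$ is the average over $\theta\in[-1,1]$ of the vectors $\operatorname{sign}(\zeta-\theta\mathbf 1)$, of which at most $N+1$ are distinct, and we can decode each of them. Repeating every symbol $K^2$ times preserves the property, by averaging the copies. We may thus assume that $K^2$ divides $N$.

**(A4) Unique satisfiability** [19]. Suppose that a randomized polynomial time algorithm finds, with probability at least $1/2$, the satisfying assignment of every Boolean formula that has exactly one. Then NP = RP.
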